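# One Extra State Suffices: A Darlington Theorem for Nonlinear Dissipative Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonlinear Kalman–Yakubovich–Popov (KYP) equations write the power lost by a dissipative system as a sum of $q$ squares. Models that are dissipative by construction must fix $q$ in advance, and the least value that loses no behavior has been unknown. We determine it for smooth systems that are strictly dissipative at their rest point, under constant-rank hypotheses. Over all smooth realizations of the input-output map, in any state dimension, the minimum is $k+r$. Here $k$ is the rank of the direct dissipation of the input, and $r$ is the Lie rank of the input directions with no direct dissipation. One extra state attains this minimum exactly and for all time. Under observability and properness, the storage function can be taken to be $\frac12\|z\|^2$. Hence Darlington's one-resistor theorem extends to nonlinear one-ports, whereas a nonlinear two-port can need as many resistors as it has states. For $\mathscr L_2$ gain, we obtain a global smooth square spectral factor even when the Hamilton–Jacobi equation of the system has no differentiable solution.

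## 1 Introduction

A system is dissipative if its stored energy never grows faster than energy is supplied to it (Willems 1972). For a quadratic supply rate $w$, the nonlinear KYP lemma turns this inequality into a power balance:

$$
\underbrace{\dot V(x)}_{\text{stored}}=\underbrace{w(u,y)}_{\text{supplied}}-\underbrace{\|\ell(x)+W(x)u\|^2}_{\text{lost}},\qquad \ell(x)\in\mathbb R^q. \tag{1}
$$

Each of the $q$ components of $\ell+Wu$ is a *channel* through which energy leaves. In a circuit, it is the voltage across a unit resistor.

Okamoto and Kojima (2024) learn dissipative dynamics by projecting neural networks onto the solutions of (1). They set $q$ equal to the number $m$ of inputs, and in their fluid experiment they fix $V=\frac12\|x\|^2$. They leave the optimal choice of $q$ open and state that $q=m$ is expressive enough. Whether such a model can represent its target depends on these choices, however large the networks are.

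For linear systems the answer is classical. Spectral factorization shows that $m$ channels suffice, and for $m=1$ this gives the theorem of Darlington (1939) that every passive one-port can be built with one resistor. For nonlinear systems with $W$ square and invertible, (1) is a Hamilton–Jacobi *equation*. Its solutions can develop corners, so the classical construction is in general only local.

In this study, we keep the input-output map fixed and allow the state space to change. The global obstruction then disappears. What remains is a local obstruction that has no linear counterpart.

The contributions are the following:

1. We prove that the least number of channels is $k+r$, and that $n+1$ states attain it for a system with $n$ states.
2. We obtain global nonlinear spectral factorization and Darlington synthesis with smooth coefficients.
3. We show that, for $\mathscr L_2$ gain, the dissipative projection with $q=m$ and a fixed quadratic storage function represents every system in our class after one state is added. Without that state it misses an open set of dynamics.
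4. We give examples showing that the extra state, the strictness hypothesis, and an amplitude bound used when $r>0$ cannot be dropped.

## 2 Related Work

**Learning Dissipative Dynamics.** Projections enforce stability in Manek and Kolter (2019), input-output stability in Kojima and Okamoto (2022), and general quadratic dissipativity in Okamoto and Kojima (2024). Karsai et al. (2024) study smooth port-Hamiltonian representations on a given state space with a given storage function. Grüne, Sontag, and Wirth (1999) normalize Lyapunov functions by coordinate changes that need not be diffeomorphisms at the origin.

**Network Synthesis and Spectral Factorization.** For a linear passive impedance $Z$, the least number of resistors is the normal rank of $Z(s)+Z(-s)^{\mathrm T}$, which is at most $m$ (Anderson and Vongpanitlerd 1973). Anderson and Moylan (1975) separate a nonlinear passive system into a lossless part and a memoryless part. Ball and van der Schaft (1996) construct nonlinear spectral factors from a smooth Hamilton–Jacobi solution, whose global existence is assumed. For the Hamilton–Jacobi *inequality*, Rosier and Sontag (2000) prove smoothing results, and Sassano and Astolfi (2012) obtain local solutions by adding states. We know of no earlier formula for the minimal number of nonlinear channels.

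**Energy Tanks.** A scalar state that collects energy is a known device (Duindam and Stramigioli 2004). Sandberg, Delvenne, and Doyle (2011) use an initially charged one for lossless approximation over finite times. The tank below starts empty, is smooth when empty, reproduces the output exactly, and empties again. We also borrow the local regulator theory of Lukes (1969), the reduction of singular control problems of Goh (1966), and the use of Lie brackets as extra inputs (Sussmann and Liu 1991).

## 3 Background

Smooth means $C^\infty$, and inputs are measurable and locally bounded. We consider a smooth system

$$
\Sigma:\quad \dot x=f(x)+g(x)u,\qquad y=h(x)+j(x)u,\qquad x(0)=0, \tag{2}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f(0)=0$ and $h(0)=0$. The supply rate is

$$
w(u,y)=y^{\mathrm T}Qy+2y^{\mathrm T}Su+u^{\mathrm T}Ru,\qquad Q\preceq0 .
$$

This includes passivity, $w=u^{\mathrm T}y$, and $\mathscr L_2$ gain, $w=\gamma^2\|u\|^2-\|y\|^2$. A dot on a function of $x$ denotes its derivative along $f+gu$.

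A *smooth storage function* is a smooth $V\ge0$ with $V(0)=0$ whose dissipation rate

$$
d(x,u)\triangleq w(u,h+ju)-\dot V
$$

is nonnegative. The part of $d$ that is quadratic in $u$ has the matrix

$$
\Delta(x)\triangleq R+j^{\mathrm T}S+S^{\mathrm T}j+j^{\mathrm T}Qj ,
$$

which does not depend on $V$. Comparing powers of $u$ shows that (1) holds for all $u$ exactly when the KYP equations of Hill and Moylan (1976) hold:

$$
\begin{aligned}
\nabla V^{\mathrm T}f&=h^{\mathrm T}Qh-\|\ell\|^2,\\
\tfrac12\nabla V^{\mathrm T}g&=h^{\mathrm T}(S+Qj)-\ell^{\mathrm T}W,\\
W^{\mathrm T}W&=\Delta .
\end{aligned} \tag{3}
$$

For $j\equiv0$, $\ell\in\mathbb R^m$ and $V=\frac12\|x\|^2$, the projection of Okamoto and Kojima (2024) leaves $h$ unchanged and maps

$$
f\mapsto f-\frac{x\,(x^{\mathrm T}f-h^{\mathrm T}Qh+\|\ell\|^2)}{\|x\|^2},\qquad
g\mapsto g-\frac{x\,(x^{\mathrm T}g-2h^{\mathrm T}S+2\ell^{\mathrm T}\sqrt R)}{\|x\|^2}. \tag{4}
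$$

Its fixed points are the solutions of (3) with $W=\sqrt R$.

## 4 Method

### 4.1 Realization Framework

**Definition 1 (Realization).** A *$q$-channel model* is a smooth system $(\tilde f,\tilde g,\tilde h,\tilde j)$ of the form (2), with state $z\in\mathbb R^N$, together with smooth maps $\tilde V\ge0$, $\ell\in\mathbb R^q$ and $W\in\mathbb R^{q\times m}$ such that $\tilde V(0)=0$ and (3) holds on all of $\mathbb R^N$. It is *normalized* if $\tilde V=\frac12\|z\|^2$.

The model *realizes $\Sigma$ up to amplitude* $\bar u\in(0,\infty]$ if, for every input with $\|u(t)\|\le\bar u$, its solution from $z(0)=0$ exists as long as that of $\Sigma$ and the two outputs coincide.

We write $e\triangleq\ell(z)+W(z)u$ for the channel signal. A model is dissipative for all inputs, whatever $\bar u$ is.

**Problem 2.** Find the least $q$ for which a $q$-channel model realizes $\Sigma$, and the number of states needed to attain it.

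The answer involves two integers that can be computed without a storage function.

**Definition 3 (Ranks).** Let $k\triangleq\operatorname{rank}\Delta(0)$. A *lossless input field* is a vector field $g(x)\nu(x)$ with $\nu$ smooth and $\Delta\nu\equiv0$. Let $\mathcal L(x)$ be the span at $x$ of these fields and their iterated Lie brackets, and let $r\triangleq\dim\mathcal L(0)$.

We use the following assumptions.

- **(A1)** $\Sigma$ has a smooth storage function $V$ with $d(x,u)\ge c_0\|x\|^2$ for some $c_0>0$, all $u$, and all $x$ near $0$.
- **(A2)** $\Delta(x)$ has rank $k$ for every $x$.
- **(A3)** $\mathcal L(x)$ has dimension $r$ for $x$ near $0$, and $k+r\ge1$.
- **(A4)** $V$ is positive definite and proper, and the pair $\big(Df(0),\ \big[\begin{smallmatrix}Q\\S^{\mathrm T}\end{smallmatrix}\big]Dh(0)\big)$ is observable.

Strictness is required only near the origin, so $\Sigma$ may have several equilibria. (A2) is automatic when $j$ is constant. If $\Delta\succ0$, then (A2) and (A3) hold with $k=m$ and $r=0$. The excluded case $k+r=0$ is trivial, because then $g(0)=0$ and the state never moves. (A4) is used only for normalization.

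### 4.2 Local Solution of the KYP Equations

Vector bundles over $\mathbb R^n$ are trivial. By (A2), there is therefore a smooth invertible matrix $[T_1(x),T_0(x)]$ with $T_1^{\mathrm T}\Delta T_1=I_k$ and $\Delta T_0=0$. A nonnegative quadratic polynomial is constant along the kernel of its quadratic part. Completing the square thus gives a smooth $\lambda$ such that the substitution $u=T_1(v-\lambda)+T_0v_0$ yields

$$
\dot x=F+Gv+G_0v_0,\qquad d=\|v\|^2+\sigma(x). \tag{5}
$$

Here $G=gT_1$, $G_0=gT_0$, $F=f-G\lambda$, and $\sigma\ge0$ is smooth. The maps $\lambda$, $F$ and $\sigma$ vanish at $0$. By (A1), the quadratic Taylor term $\sigma_2$ of $\sigma$ is positive definite. We put $\bar v\triangleq(v,0)\in\mathbb R^{k+r}$.

**Lemma 4 (Local solution).** Assume (A1)–(A3). Near the origin there are smooth maps $J\in\mathbb R$ and $\kappa\in\mathbb R^{k+r}$, both vanishing at $0$, such that $0\le J\le V$ and

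$$
\dot J=\|\bar v+\kappa\|^2-d\qquad\text{for all }u. \tag{6}
$$

If $r=0$, then $J>0$ away from $0$. Under (A4), the Hessian of $V-J$ at $0$ is positive definite.

*Proof.* See Appendix A. ∎

Thus $V-J$ solves (1) near the origin with $k+r$ channels. Section 5.2 shows that such a solution need not extend to the whole state space.

### 4.3 Realization with the Minimal Number of Channels

**Theorem 5 (Nonlinear Darlington theorem).** Assume (A1)–(A3) and fix $\bar u\in(0,\infty)$. If $r=0$, the value $\bar u=\infty$ is also allowed.

**(a)** A $(k+r)$-channel model with $n+1$ states realizes $\Sigma$ up to amplitude $\bar u$. For every such input with $x(t)\to0$ and $\int_0^\infty w\,\mathrm dt$ convergent,

$$
z(t)\to0,\qquad \int_0^\infty w(u,y)\,\mathrm dt=\int_0^\infty\|e\|^2\,\mathrm dt. \tag{7}
$$

**(b)** Under (A4), the model in (a) can be taken normalized.

**(c)** No model with fewer than $k+r$ channels realizes $\Sigma$, for any state dimension and any positive amplitude.

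*Proof.* See Appendices B, C and D for (a), (b) and (c), respectively. ∎

The construction cuts off the local solution. This leaves a surplus of dissipated power for which no channel is available. The extra state $\eta$ stores the surplus as energy $\frac12\eta^2$ and later releases it through the existing channels.

A smooth tank cannot accept power while $\eta=0$. We therefore couple it to the channels so that no admissible input can move $x$ away from the origin without charging it. Identity (7) shows that the tank gives back everything it collects.

The lower bound comes from the lossless inputs. Through their brackets, they act on the energy balance like $r$ independent inputs, and each of these needs its own channel.

### 4.4 Consequences

**Corollary 6 (Global spectral factorization).** Let $Df(0)$ be Hurwitz, and let $\Sigma$ have a smooth storage function for $w-\delta\|u\|^2$ with some $\delta>0$. Then an $m$-channel model with $n+1$ states realizes $\Sigma$ for all inputs, and it has property (7).

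*Proof.* We have $\Delta\succeq\delta I$, so $k=m$ and $r=0$. Let $Y$ be a quadratic Lyapunov function for $Df(0)$. Near the origin, $\dot Y\le-c\|x\|^2+C\|u\|^2$ with $c,C>0$. Let $\beta$ be smooth, nondecreasing, equal to the identity near $0$, and constant beyond a small level. Adding a small positive multiple of $\beta(Y)$ to the storage function gives (A1). ∎

For $\mathscr L_2$ gain, (7) reads $\gamma^2\|u\|_{\mathscr L_2}^2=\|y\|_{\mathscr L_2}^2+\|e\|_{\mathscr L_2}^2$, with $e$ of the same dimension as $u$.

**Corollary 7 (Completeness of the dissipative projection).** Let $j\equiv0$, assume (A1)–(A4), and take $\bar u$ as in Theorem 5. A smooth fixed point of (4), with smooth $\ell\in\mathbb R^m$, realizes $\Sigma$ if and only if $\operatorname{rank}R+r\le m$. In that case $n+1$ states suffice. If $R\succ0$, the condition always holds and the realization is exact for all inputs.

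*Proof.* Necessity is Theorem 5(c). For sufficiency, choose $T_0$ and $T_1$ constant. The model of Theorem 5(b) then has $\tilde j\equiv0$ and constant $W$. Pad $\ell$ and $W$ with zeros to $m$ rows. Since $W^{\mathrm T}W=R$, we have $W=O\sqrt R$ for an orthogonal $O$. Replace $\ell$ by $O^{\mathrm T}\ell$. ∎

This statement passes to networks. Suppose that networks approximate $(\tilde f,\tilde g,\tilde h,\ell)$ within $\varepsilon$ in the $C^1$ norm on a ball about $0$, with the correct values at $0$. The expressions in parentheses in (4) are then $O(\varepsilon\|z\|)$. Hence the projected coefficients are within $O(\varepsilon)$ of the exact ones on the punctured ball.

**Corollary 8 (Darlington synthesis).** Let $w=u^{\mathrm T}y$ and $j\equiv0$, and assume (A1)–(A4). Up to any finite amplitude, $\Sigma$ is realized on $\mathbb R^{n+1}$ by

$$
\dot z=\big(\Xi(z)-L(z)^{\mathrm T}L(z)\big)z+\tilde g(z)u,\qquad y=\tilde g(z)^{\mathrm T}z,
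$$

where $\Xi=-\Xi^{\mathrm T}$, $L$ has $r$ rows, and all coefficients are smooth. For a one-port, $r=1$.

*Proof.* Take the normalized model and write $\ell(z)=L(z)z$ with $L$ smooth. By (3), $\tilde h=\tilde g^{\mathrm T}z$, and $X\triangleq\tilde f+L^{\mathrm T}Lz$ satisfies $z^{\mathrm T}X=0$. Differentiation gives $DX^{\mathrm T}z=-X$. Therefore $X=\Xi z$ with

$$
\Xi(z)=\int_0^1\tau\,(DX-DX^{\mathrm T})(\tau z)\,\mathrm d\tau .
$$

If $m=1$, every bracket of lossless input fields is a multiple of $g$, so $r=1$. ∎

This is a lossless port-Hamiltonian system whose $r$ additional ports are terminated in unit linear resistors.

## 5 Result

We now test each part of Theorem 5 on explicit systems.

### 5.1 A Two-Port That Needs $n$ Resistors

For $n\ge2$, let $\mathbf e_i$ be the standard basis vectors, and take

$$
f=-x,\qquad g_1=\mathbf e_1,\qquad g_2=\sum_{i=2}^n\frac{x_1^{\,i-2}}{(i-2)!}\,\mathbf e_i,\qquad y=g^{\mathrm T}x,\qquad w=u^{\mathrm T}y .
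$$

With $V=\frac12\|x\|^2$, we have $d=\|x\|^2$ and $k=0$. Since $\operatorname{ad}_{g_1}^{\,i-2}g_2(0)=\mathbf e_i$, we have $r=n$. Every smooth realization therefore needs $n$ channels, although the linearization needs only two.

Smoothness matters here. The nonsmooth choice $\ell=\|x\|$ would use one channel.

### 5.2 A System That Needs the Extra State

Let $m=n\ge2$ and $w=\|u\|^2-\|y\|^2$. Fix $x_*$ with $\|x_*\|=3$, and let $\mathcal B_1$ and $\mathcal B_2$ be the closed balls of radii $1$ and $2$ about $x_*$. Choose a smooth $a:\mathbb R^n\to(0,\frac12]$ with $a=\frac12$ on $\mathcal B_1$ and $a\le\frac1{100}$ on $\partial\mathcal B_2$. Consider

$$
\dot x=-x+u,\qquad y=\Big(\tfrac12x,\ \sqrt{\tfrac34-a(x)^2}\;x\Big). \tag{8}
$$

With $V=\|x\|^2$, we get $d=\|u-x\|^2+a^2\|x\|^2$. Thus (A1)–(A4) hold with $k=m$ and $r=0$, and $n+1$ states suffice.

Call an $m$-channel realization *minimum phase* if, from every reachable state, the input that keeps $e=0$ drives $z$ to $0$.

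**Theorem 9 (Sharpness).** The following hold for (8).

**(a)** Equations (3) with $q=m$ have no solution with $V$ differentiable, even if $\ell$ and $W$ are arbitrary functions. This remains true for every $(f,g,h)$ that is sufficiently close to (8) uniformly on $\mathcal B_2$.

**(b)** Every $m$-channel model that realizes (8) for all inputs has at least $n+1$ states.

**(c)** No such model is minimum phase, in any dimension.

*Proof.* See Appendix E. ∎

By (a), the images of the projections of Okamoto and Kojima (2024) with $\ell\in\mathbb R^m$ do not cover all dissipative dynamics of a given dimension, even when $V$ is learned. Their guarantee that projected dynamics are dissipative is unaffected. By (c), a global theory of smooth spectral factors has to give up the minimum-phase property.

### 5.3 Limits of the Hypotheses

**Proposition 10.**

**(a)** There is a polynomial passive system that satisfies (A1)–(A4), except for the bound $d\ge c_0\|x\|^2$, and has no normalized realization with any finite $q$.

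**(b)** There is a one-port that satisfies (A1)–(A4) with $k=0$ and $r=1$, and has no normalized one-channel realization for $\bar u=\infty$.

*Proof.* See Appendix F. ∎

## 6 Conclusion

For the systems considered here, the least number of dissipation channels is the local quantity $k+r$. One extra state removes every global obstruction to attaining it and, under (A4), also makes the storage function quadratic. This determines when a dissipative projection with fixed $q$ and $V$ can represent its target exactly with smooth coefficients.

The main limitation is strictness at the origin. It excludes mechanical systems with the work supply rate when a constant force can be held without loss, as in the spring and pendulum benchmarks of Okamoto and Kojima (2024). That case remains open, as does the case of nonconstant Lie rank. The results concern representation and make no claim about training.

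## Appendix A: Proof of the Local Solution

**Stability.** Put $A=Df(0)$ and $P=\nabla^2V(0)\succeq0$. For $u=0$ we have $w\le0$, so (A1) gives $x^{\mathrm T}PAx\le-c_0\|x\|^2$. Hence $P\succ0$ and $A$ is Hurwitz.

**Reduction.** By (A3) and the Frobenius theorem, there are local coordinates $(s,c)\in\mathbb R^{n-r}\times\mathbb R^r$, centered at $0$, in which $\mathcal L$ is spanned by the fields $\partial/\partial c_i$. Then $\dot s=F^s+G^sv$, where the superscript denotes the $s$-component. Define

$$
\mathcal H(s,c,p)=\sigma+p^{\mathrm T}F^s-\tfrac14\|(G^s)^{\mathrm T}p\|^2=\min_v\big[\sigma+\|v\|^2+p^{\mathrm T}\dot s\big].
$$

At the origin, $\mathcal H$ and its gradient vanish, and its Hessian in $c$ is positive definite. The implicit function theorem gives a smooth local minimizer $c=\hat c(s,p)$. Let $H(s,p)$ be the minimum value.

The quadratic part of $H$ is the Hamiltonian of a linear-quadratic problem with state $s$, controls $(c,v)$, and positive definite cost $\sigma_2(s,c)+\|v\|^2$. Every initial state has finite cost. Indeed, $f=F+G\lambda$, so each solution of $\dot x=Ax$, with $v=D\lambda(0)x$, is an exponentially decaying trajectory of this problem.

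Standard Riccati theory now shows that the linearized Hamiltonian system is hyperbolic. Its stable subspace is $\{p=\Pi s\}$ with $\Pi\succ0$. As in Lukes (1969) and van der Schaft (1991), the local stable manifold of the Hamiltonian field of $H$ is smooth, Lagrangian, and contained in $\{H=0\}$. It is therefore the graph of $\nabla J$ for a smooth function $J(s)$ with

$$
J(0)=0,\qquad \nabla J(0)=0,\qquad \nabla^2J(0)=\Pi,\qquad H(s,\nabla J(s))=0 .
$$

If $r=n$, take $J=0$. In all cases $J\ge0$ near $0$, with equality only where $s=0$.

**Factorization.** Put $c_*(s)=\hat c(s,\nabla J(s))$. The function $\mathcal H(s,c,\nabla J(s))$ and its gradient in $c$ vanish at $c=c_*(s)$. By Taylor's formula, this function equals $(c-c_*)^{\mathrm T}M(c-c_*)$ for a smooth matrix $M(s,c)\succ0$. Set

$$
\kappa=\Big(\tfrac12(G^s)^{\mathrm T}\nabla J,\ M^{1/2}(c-c_*)\Big).
$$

Expanding the square gives $\|\bar v+\kappa\|^2=\|v\|^2+\sigma+\nabla J^{\mathrm T}(F^s+G^sv)$, which is (6).

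**Positivity.** By (6), $\frac{\mathrm d}{\mathrm dt}(V-J)\le w$. For $u=0$, trajectories starting near $0$ stay near $0$ and converge to it, while $w\le0$. Hence $V-J\ge0$.

Return to the original coordinates, and put $P_0=\nabla^2(V-J)(0)\succeq0$ and $C=Dh(0)$. The second-order terms of the same inequality show that the quadratic form

$$
\mathfrak q(x,u)=w\big(u,Cx+j(0)u\big)-x^{\mathrm T}P_0\big(Ax+g(0)u\big)
$$

is positive semidefinite. Suppose $P_0x_0=0$. Then $\mathfrak q(x_0,0)=(Cx_0)^{\mathrm T}QCx_0\le0$. So $QCx_0=0$, and $(x_0,0)$ lies in the kernel of $\mathfrak q$. Pairing it with $(0,u)$ gives $S^{\mathrm T}Cx_0=0$, and pairing it with $(x,0)$ gives $P_0Ax_0=0$.

Thus $\ker P_0$ is $A$-invariant and is annihilated by $QC$ and $S^{\mathrm T}C$. Under (A4), it is zero. ∎

## Appendix B: Proof of the Realization with One Extra State

Call an input value *admissible* if $\|u\|\le\bar u$. Put $\psi=0$ if $r=0$, and $\psi=\|x\|^4$ otherwise. Let $\Lambda=J+\psi$.

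Choose a small open ball $U$ about $0$ and a constant $C>0$ such that Lemma 4 applies near $\overline U$ and, on $\overline U$,

$$
\Lambda>0\ \text{ for }x\ne0,\qquad \|\kappa\|^2\le C\sigma,\qquad |\dot\psi|\le\tfrac12\sigma\ \text{ for admissible }u. \tag{9}
$$

The last bound holds because $\dot\psi=O(\|x\|^3)$. It is the only place where $\bar u<\infty$ is needed. Under (A4), we also require $V-J>0$ on $\overline U\setminus\{0\}$.

**Step 1: Cutting off the local solution.** Take $\varepsilon\in(0,1)$ with $\Lambda>2\varepsilon$ on $\partial U$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\varepsilon]$ and to $0$ on $[2\varepsilon,\infty)$. For $\varepsilon_1\in(0,\varepsilon)$, let $\beta$ be smooth with $\beta(\tau)=\tau$ for $\tau\le\varepsilon_1$, $0\le\beta'\le1$, and $\beta\le2\varepsilon_1$. Define

$$
J_1=\chi(\Lambda)\beta(J),\qquad \alpha=-\chi'(\Lambda)\beta(J),\qquad \theta=\chi(\Lambda)\beta'(J)-\alpha .
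$$

These functions have compact support in $U$. We extend them, and their products with functions on $U$, by zero. Fix $\varepsilon_1$ so small that $0\le\alpha\le1/(2C)$.

Put $V_1=V-J_1$ and $e_1=\bar v+\theta\kappa$. Since $J_1\le J\le V$ on $U$, we have $V_1\ge0$. Moreover, $\dot J_1=\theta\dot J-\alpha\dot\psi$, and (6) reads $\dot J=2\kappa^{\mathrm T}\bar v+\|\kappa\|^2-\sigma$. Therefore, for all $x$ and $u$,

$$
\dot V_1=w-\|e_1\|^2-\rho,\qquad \rho\triangleq(1-\theta)\big(\sigma+\theta\|\kappa\|^2\big)-\alpha\dot\psi . \tag{10}
$$

The surplus $\rho$ is affine in $u$. We have $1-\theta\ge\alpha$ and $\sigma+\theta\|\kappa\|^2\ge\sigma-\alpha\|\kappa\|^2\ge\frac12\sigma$. Hence (9) gives $\rho\ge0$ for admissible $u$.

On $U_1\triangleq\{x\in U:\Lambda<\varepsilon_1\}$ we have $J_1=J$, $\theta=1$ and $\rho=0$.

**Step 2: The tank.** Let $\Phi$ be smooth, equal to the identity near $0$, with $0\le\Phi'\le1$, and equal to a constant $\varphi_0\in(0,1)$ on $[\varepsilon_1/2,\infty)$. Put $\varphi=\Phi(\Lambda)$ on $U$ and $\varphi=\varphi_0$ elsewhere. Below, $\Phi'$ stands for $\Phi'(\Lambda)$ extended by zero.

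The state space is

$$
\Omega=\{(x,\eta):\eta>\varphi(x)-\varphi_0\}.
$$

The map $z=\big(x,\log(1+(\eta-\varphi)/\varphi_0)\big)$ is a diffeomorphism from $\Omega$ onto $\mathbb R^{n+1}$ that fixes the origin.

Choose a unit vector $b\in\mathbb R^{k+r}$. Keep equations (2) for $x$ and $y$, and define

$$
a=-\Phi'\kappa+(\eta-\varphi)\,b,\qquad e=e_1+\eta a,\qquad
\dot\eta=\frac{\rho}{\eta}-2a^{\mathrm T}e_1-\eta\|a\|^2. \tag{11}
$$

Here $\rho/\eta$ means $0$ for $x\in U_1$. Outside the compact set $\{x\in U:\Lambda\le\varepsilon_1/2\}\subset U_1$, we have $\varphi=\varphi_0$ and hence $\eta>0$. So (11) is smooth on $\Omega$. It is affine in $u$, and the origin is an equilibrium for $u=0$.

By (11),

$$
\eta\dot\eta=\rho+\|e_1\|^2-\|e\|^2. \tag{12}
$$

Adding (10) shows that $\tilde V=V_1+\frac12\eta^2$ satisfies $\dot{\tilde V}=w-\|e\|^2$ for all $u$. We have thus built a $(k+r)$-channel model. Its matrix $W$ is the coefficient of $u$ in $\bar v$, and so depends only on $x$.

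**Step 3: The tank is charged whenever $x\neq0$.** Put $\omega=\eta-\varphi(x)$ and $K=\{\omega\ge0\}\subset\Omega$. We show that $\dot\omega\ge0$ when $\omega=0$ and $u$ is admissible.

If $x\notin U_1$, then $a=0$, $\dot\varphi=0$, and $\dot\omega=\rho/\varphi_0\ge0$.

If $x\in U_1$, then $\rho=0$, $a=-\Phi'\kappa$, and $\dot J=2\kappa^{\mathrm T}e_1-\|\kappa\|^2-\sigma$. The terms containing $e_1$ cancel:

$$
\begin{aligned}
\dot\omega&=2\Phi'\kappa^{\mathrm T}e_1-\varphi\,(\Phi')^2\|\kappa\|^2-\Phi'\,(\dot J+\dot\psi)\\
&=\Phi'\big[(1-\varphi\Phi')\|\kappa\|^2+\sigma-\dot\psi\big]\ \ge\ 0 .
\end{aligned}
$$

By smoothness, $\dot\omega\ge-\mathrm{const}\cdot|\omega|$ on each compact piece of a trajectory with admissible input. Hence a trajectory from the origin stays in $K$.

By (12), $\eta$ is bounded on every compact time interval on which $x$ exists. Since $K$ is closed in $\mathbb R^{n+1}$, the solution exists as long as $x$ does. The outputs coincide by construction.

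**Step 4: The tank empties.** Suppose that $x(t)\to0$ and $\int_0^\infty w\,\mathrm dt$ converges. Since $V_1$, $\tilde V$ and $\rho$ are nonnegative, the two power balances show that $\rho$, $\|e_1\|^2$ and $\|e\|^2$ are integrable.

By (12), $\eta\ge0$ converges to a limit $\eta_\infty$. Since $\kappa(0)=0$ and $\varphi(0)=0$, we have $\|\eta a\|\to\eta_\infty^2$. But $\eta a=e-e_1$ is square integrable, so $\eta_\infty=0$. This proves (7). ∎

## Appendix C: Proof of the Normalization

Under (A4), the function $V_1$ is positive definite and proper, and its minimum at $0$ is nondegenerate.

**A new coordinate for $x$.** The Morse lemma gives a local diffeomorphism $\Psi_0$ with $V_1=\frac12\|\Psi_0\|^2$ near $0$. Cut off the nonlinear part of $\Psi_0$ on a sufficiently small ball. The result has derivative uniformly close to $D\Psi_0(0)$, so it is a diffeomorphism of $\mathbb R^n$. It agrees with $\Psi_0$ on a neighborhood $N_0$ of the origin.

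Choose $b_0>0$ with $2V_1\ge b_0^2$ outside $N_0$. Compose with a radial diffeomorphism from $\mathbb R^n$ onto the open ball of radius $b_0$ that is the identity near $0$ and never increases norms. The composite $\Psi$ satisfies

$$
\Gamma\triangleq2V_1-\|\Psi\|^2\ge0,
$$

and $\Gamma=0$ on an open neighborhood $N_1$ of the origin.

**A new coordinate for the tank.** On the open set $\Omega'=\Omega\cap(\{\eta>0\}\cup\{x\in N_1\})$, define

$$
\Theta(x,\eta)=\begin{cases}\big(\Psi(x),\sqrt{\eta^2+\Gamma(x)}\big),&\eta>0,\\[2pt] \big(\Psi(x),\eta\big),&x\in N_1.\end{cases}
$$

The two formulas agree on the overlap, and the last component has positive derivative in $\eta$. So $\Theta$ is a diffeomorphism onto an open subset of $\mathbb R^{n+1}$, and $\frac12\|\Theta\|^2=\tilde V$.

We have $K\subset\Omega'$, because $\varphi(x)>0$ for $x\ne0$. The set $\Theta(K)$ is closed, because $\tilde V$ is proper on $K$.

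**Extension.** Express the drift, the input fields, $\ell$, and the function $x$ in the coordinates $z=\Theta(x,\eta)$. Multiply them by a smooth cutoff that equals $1$ near $\Theta(K)$ and is supported in $\Theta(\Omega')$. This gives smooth maps $f^\circ,g^\circ,\ell^\circ,x^\circ$ on $\mathbb R^{n+1}$.

Put $\tilde h=h(x^\circ)$, $\tilde j=j(x^\circ)$ and $W^\circ=W(x^\circ)$. The third equation of (3) then holds everywhere. Hence the defect

$$
\mathfrak d(z,u)=w(u,\tilde h+\tilde ju)-\|\ell^\circ+W^\circ u\|^2-z^{\mathrm T}(f^\circ+g^\circ u)
$$

is affine in $u$. It vanishes near $\Theta(K)$, and in particular near $z=0$. We apply the same radial correction as in (4):

$$
\tilde f+\tilde gu\triangleq f^\circ+g^\circ u+\frac{z\,\mathfrak d(z,u)}{\|z\|^2}.
$$

This defines a smooth normalized model on $\mathbb R^{n+1}$. Trajectories in $\Theta(K)$ are unchanged, so the realization property and (7) persist. ∎

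## Appendix D: Proof of the Lower Bound

Let a $q$-channel model realize $\Sigma$ up to some positive amplitude. Run both systems with the same input. The joint state is $\xi=(x,z)$, with fields $\hat f=(f,\tilde f)$ and $\hat g=(g,\tilde g)$. Vector fields act on functions as derivations. Put $D(\xi)=\tilde V(z)-V(x)$. This function and its gradient vanish at $0$.

**Step 1: Identities at reachable points.** At a reachable point, we can continue with any small constant input, so $\tilde h=h$ and $\tilde j=j$ there. Subtract the two power balances and make the substitution of (5). Write

$$
\hat f+\hat gu=\hat F+\hat Gv+\hat G_0v_0,\qquad \ell+Wu=e_0+Ev+E_0v_0 .
$$

At reachable points, for all $v$ and $v_0$,

$$
(\hat F+\hat Gv+\hat G_0v_0)D=\sigma+\|v\|^2-\|e_0+Ev+E_0v_0\|^2 .
$$

The left side is affine in $v_0$, so $E_0=0$ there. Consequently,

$$
\hat G_0D=0,\qquad (\hat F+\hat Gv)D-\sigma-\|v\|^2+\|e_0+Ev\|^2=0 . \tag{13}
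$$

Also $\hat F(0)=0$ and $e_0(0)=0$, because $\lambda(0)=0$ and (3) forces $\ell(0)=0$.

**Step 2: Passing to brackets.** Let $\mathcal I$ be the set of smooth germs $\iota$ at $0$ such that $Y_1\cdots Y_p\,\iota(0)=0$ for all $p\ge0$ and all $Y_i\in\{\hat f,\hat g_1,\dots,\hat g_m\}$. By the Leibniz rule, $\mathcal I$ is an ideal. It is preserved by $\hat f$ and the $\hat g_i$. It is therefore preserved by every field obtained from them by sums, multiplication by smooth functions, and brackets.

Every smooth function $\iota$ that vanishes at reachable points belongs to $\mathcal I$. To see this, apply small constant inputs $u^1,\dots,u^p$ for times $t_1,\dots,t_p$, and differentiate once in each $t_i$ at zero. This gives

$$
(\hat f+\hat gu^1)\cdots(\hat f+\hat gu^p)\,\iota(0)=0 .
$$

The left side is a polynomial in the $u^i$, so all its coefficients vanish.

Thus the coefficients of the expressions in (13) lie in $\mathcal I$. From $[X,Y]D=X(YD)-Y(XD)$, induction gives $\hat XD\in\mathcal I$ for every iterated bracket $\hat X$ of columns of $\hat G_0$. The $x$-component of $\hat X$ is the corresponding bracket $X$ of columns of $G_0$. Choose $\hat X_1,\dots,\hat X_r$ so that $X_1(0),\dots,X_r(0)$ are linearly independent.

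**Step 3: A second-order balance.** For smooth $(v,c):[0,1]\to\mathbb R^{k+r}$ and small $\varepsilon$, solve

$$
\dot\xi_\varepsilon=\hat F+\varepsilon\hat Gv+\varepsilon\sum_{i=1}^r c_i\hat X_i,\qquad \xi_\varepsilon(0)=0. \tag{14}
$$

Then $\xi_\varepsilon=\varepsilon\xi_1+O(\varepsilon^2)$ uniformly on $[0,1]$. Here $\xi_1=(x_1,z_1)$ solves the linearization $\dot\xi_1=\hat A\xi_1+\hat B(v,c)$ from zero.

We claim that $\iota(\xi_\varepsilon(t))=O(\varepsilon^3)$ for each $\iota\in\mathcal I$. Choose finitely many $\iota_\nu\in\mathcal I$ whose second-order Taylor polynomials span those of all elements of $\mathcal I$. Each element of $\mathcal I$ is a constant linear combination of the $\iota_\nu$, up to $O(\|\xi\|^3)$. In particular, this applies to the derivatives of the $\iota_\nu$ along the fields in (14). The vector $(\iota_\nu(\xi_\varepsilon(t)))_\nu$ therefore solves a linear differential equation with bounded coefficients, zero initial value, and forcing $O(\varepsilon^3)$. Grönwall's inequality proves the claim.

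Let $L$ be the Jacobian of $e_0$ at $0$. Integrating the derivative of $D$ along (14) now gives

$$
D(\xi_\varepsilon(1))=\varepsilon^2\int_0^1\Big(\sigma_2(x_1)+\|v\|^2-\|L\xi_1+E(0)v\|^2\Big)\mathrm dt+O(\varepsilon^3). \tag{15}
$$

**Step 4: Counting channels.** Suppose $q<k+r$. Put $\pi(\zeta)=\det(\zeta I-\hat A)$ and $M(\zeta)=\operatorname{adj}(\zeta I-\hat A)\hat B$. The polynomial matrix

$$
LM(\zeta)+\pi(\zeta)\,[E(0),\,0]
$$

has $q$ rows and $k+r$ columns. It therefore annihilates a nonzero real polynomial vector $b(\zeta)$.

Take a nonzero smooth function $\phi$ with compact support in $(0,1)$, and set

$$
(v,c)=\pi(\partial_t)b(\partial_t)\phi,\qquad \xi_1=M(\partial_t)b(\partial_t)\phi .
$$

These functions solve the linearization, with $\xi_1(0)=\xi_1(1)=0$ and $L\xi_1+E(0)v\equiv0$. Moreover, $(v,c)\not\equiv0$, since a nonzero constant-coefficient differential operator cannot annihilate $\phi$.

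Because $\xi_\varepsilon(1)=O(\varepsilon^2)$, the left side of (15) is $O(\varepsilon^4)$. Hence $\int_0^1(\sigma_2(x_1)+\|v\|^2)\,\mathrm dt=0$, which forces $x_1\equiv0$ and $v\equiv0$. The $x$-component of the linearization then gives $\sum_ic_iX_i(0)\equiv0$, so $c\equiv0$. This is a contradiction. ∎

## Appendix E: Proof of Sharpness

**(a)** With $q=m$, the matrix $W$ is orthogonal. Eliminating $\ell$ from (3) gives

$$
\nabla V^{\mathrm T}f+\tfrac14\|g^{\mathrm T}\nabla V\|^2+\|h\|^2=0 . \tag{16}
$$

Put $Z=\frac12(\|x\|^2-V)$. For system (8), equation (16) says that $\|\nabla Z\|=a\|x\|$. For nearby coefficients, (16) bounds $\nabla V$ uniformly on $\mathcal B_2$, so $\|\nabla Z\|$ is uniformly close to $a\|x\|$ there. In both cases,

$$
\nabla Z\ne0\ \text{ on }\mathcal B_2,\qquad \|\nabla Z\|\le\tfrac1{19}\ \text{ on }\partial\mathcal B_2,\qquad \|\nabla Z\|>\tfrac23\ \text{ on }\mathcal B_1 .
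$$

The maximum and minimum of $Z$ on $\mathcal B_2$ are therefore attained on the boundary. Any two boundary points are joined by an arc of length at most $2\pi$. So the oscillation of $Z$ on $\mathcal B_2$ is at most $2\pi/19<\frac13$.

It follows that $Z-\frac13\|x-x_*\|^2$ attains its maximum over $\mathcal B_1$ at an interior point. There $\|\nabla Z\|=\frac23\|x-x_*\|<\frac23$, a contradiction.

**(b)** Let $\pi(z)$ be twice the first block of $\tilde h(z)$. Along trajectories from rest, $\pi(z(t))=x(t)$.

The input $u(t)=(1+t)x$ steers (8) to $x$ at time $1$. Let $s(x)$ be the state of the model at that time. Then $s$ is smooth and $\pi\circ s=\mathrm{id}$. Continuing with any constant input gives, at $z=s(x)$,

$$
D\pi\,(\tilde f+\tilde gu)=-x+u .
$$

Hence $N\ge n$. If $N=n$, then $Ds=(D\pi)^{-1}$, so $\tilde f+\tilde gu=Ds\,(-x+u)$. The maps $\tilde V\circ s$, $\ell\circ s$ and $W\circ s$ then solve (3) for system (8). This contradicts (a).

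**(c)** Let $V_a(x)=\sup_{u,T}\big(-\int_0^Tw\,\mathrm dt\big)$ be the available storage of (8) from the state $x$. At a reachable state $z$, the power balance gives $\tilde V(z)\ge V_a(\pi(z))$. If the model is minimum phase, the input that keeps $e=0$ gives equality in the limit $T\to\infty$.

Thus $\tilde V=V_a\circ\pi$ on reachable states, and $V_a=\tilde V\circ s$ is smooth. Differentiating along trajectories from $s(x)$ shows that $V_a$, $\ell\circ s$ and $W\circ s$ solve (3). This again contradicts (a). ∎

## Appendix F: Proof of the Limits of the Hypotheses

**(a)** The form

$$
M(x)=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2
$$

is nonnegative but is not a sum of squares of polynomials (Motzkin 1967). Take

$$
\dot x=-\tfrac16\nabla M(x)-\|x\|^6x+u,\qquad y=x,\qquad w=u^{\mathrm T}y .
$$

With $V=\frac12\|x\|^2$, we have $d=M+\|x\|^8$. All the other hypotheses hold, with $k=0$ and $r=3$.

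Let $\phi\ne0$ be smooth with compact support in $(0,1)$. For small $c\in\mathbb R^3$, the path $x(t)=\phi(t)c$ is produced by a small input that depends smoothly on $c$. Computing $\int_0^1w\,\mathrm dt$ in the system and in a normalized realization gives

$$
M(c)\int_0^1\phi^6\,\mathrm dt+O(\|c\|^8)=\tfrac12\|z(1)\|^2+\int_0^1\|e\|^2\,\mathrm dt=\|\mathcal E(c)\|^2,
$$

where $\mathcal E(c)=(z(1)/\sqrt2,\,e)$ is a smooth map into a Hilbert space.

The lowest nonzero Taylor term of $\mathcal E$ must be a cubic form whose squared norm is a positive multiple of $M$. Its coefficients span a finite-dimensional space. Expanding in an orthonormal basis of that space writes $M$ as a sum of squares, a contradiction.

**(b)** Identify $\mathbb R^2$ with $\mathbb C$, and take

$$
\dot x=(\mathrm i-1)x+\mathrm i(x-1)u,\qquad y=-\operatorname{Im}x,\qquad w=uy .
$$

With $V=\frac12|x|^2$, we have $d=|x|^2$. Assumptions (A1)–(A4) hold with $k=0$ and $r=1$.

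Suppose that a normalized one-channel model realizes this system for all inputs. In the notation of Appendix D, let $\mathcal R$ be the closure of the joint reachable set. On $\mathcal R$, the function $D=\frac12(\|z\|^2-|x|^2)$ satisfies

$$
\hat gD=0,\qquad \hat fD=|x|^2-\ell(z)^2 .
$$

The set $\mathcal R$ is forward invariant under $\hat f$. Large inputs of short duration show that it is invariant under the flow of $\hat g$ in both directions. This flow is complete on $\mathcal R$, because $x$ moves on circles and $D$ is conserved.

Let $\xi(\alpha)=(x(\alpha),z(\alpha))$ be the $\hat g$-orbit of the origin. Then $x(\alpha)=1-\exp(\mathrm i\alpha)$ and $\|z(\alpha)\|=|x(\alpha)|$, so $\xi$ is $2\pi$-periodic.

Starting at $\xi(\alpha)$, follow $\hat f$ for a short time $\tau$, and then $\hat g$ for time $2\pi-\alpha$. The endpoint is $O(\tau)$, so $D=O(\tau^2)$ there. On the other hand, $D$ changes only on the first leg, where it becomes $\tau\,\hat fD(\xi(\alpha))+O(\tau^2)$. Hence $\hat fD(\xi(\alpha))=0$, that is,

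$$
\ell(z(\alpha))^2=4\sin^2(\alpha/2).
$$

A continuous $2\pi$-periodic function with this square equals $\pm2|\sin(\alpha/2)|$, which is not differentiable at $0$. This contradicts the smoothness of $\ell$. ∎
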